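\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,centering,scale=0.8]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\title{Exponentially Accurate Gaussian Graph Laplacians\\ on Unknown Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the Laplace--Beltrami operator of an unknown closed $\varrho$-dimensional manifold $X\subset\R^d$ from $n$ independent points on it. The sampling distribution is unknown and is only assumed to dominate a multiple of the volume measure. We construct an $n\times n$ graph Laplacian from the pairwise distances. Its kernel is a Gaussian multiplied by a band-limited radial profile, and its vertex weights are chosen to bring the row sums of a second such kernel as close as possible to one. If $X$ is real analytic, then with high probability the first $cn$ eigenvalues of this matrix all lie within $C\exp(-cn^{1/\varrho})$ of the corresponding eigenvalues of $-\Delta_X$. No estimator can attain the accuracy $\exp(-Cn^{1/\varrho})$, even for one eigenvalue and uniform sampling, so the minimax error is $\exp(-\Theta(n^{1/\varrho}))$. If $X$ is only smooth, the same matrix recovers the first $cn$ eigenvalues with an error smaller than every power of $1/n$. For arbitrary points with fill distance $h$, the vertex weights can be taken nonnegative. The resulting approximation of $(\kappa I-\Delta_X)^{-1}$ has error at most $Ch^\alpha$ in the operator norm from $B^\alpha_{2,\infty}(X)$ to $H^1(X)$, simultaneously for all $\alpha>\varrho/2$. This is optimal for quasi-uniform points, and optimal up to a logarithmic factor for random points.
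\end{abstract}

\textbf{MSC2020 subject classifications:} 41A25, 58J50, 62R30, 65D32, 65N25.

\section{Introduction}

Many methods of manifold learning replace the Laplace--Beltrami operator $\Delta_X$ of a $\varrho$-dimensional manifold $X\subset\R^d$ by a kernel matrix computed from $n$ sample points \cite{BN,CL}. The error of this replacement has two sources. The bandwidth and the curvature produce a bias, and replacing integrals by sample averages produces a sampling error. Balancing the two leads to slow algebraic rates. We ask how much of this error is unavoidable when the points lie exactly on $X$.

For a fixed eigenvalue of a graph Laplacian, the known rates are, up to logarithms, $n^{-1/(2\varrho)}$ in \cite{GGHS}, $n^{-1/(\varrho+4)}$ in \cite{CG}, and $n^{-2/(\varrho+4)}$ in \cite{CW,GLV}. First-order expansions are studied in \cite{BP}. The work \cite{GLV} shows that the last rate is minimax for eigenpairs in $H^1$. The work \cite{CD} determines the minimax rate for eigenvalues on a known manifold, which is never faster than $n^{-1/2}$. Both lower bounds concern operators weighted by the sampling density, so they do not apply to $\Delta_X$ itself.

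Higher accuracy has been obtained by estimating the geometry first. Local polynomials recover a $C^k$ manifold and its volume measure at the rate $(\log n/n)^{k/\varrho}$ \cite{AL,Divol}, and \cite{Divol} applies this to eigenvalue estimation. Such reconstructions give high algebraic orders on sufficiently smooth manifolds. The symmetric radial basis function method of \cite{HJP} uses estimated tangent spaces and retains a Monte Carlo error.

Our starting point is the work of Lei, Shi and Yuan \cite{LSY}, which builds on \cite{Tang}. They show that a signed combination of Gaussians cancels the bias to any fixed order without computing geometric quantities. With $N$ bandwidths and a known sampling density, they approximate $(\kappa I-\Delta_X)^{-1}$ on a fixed trial space $W$ with bias and sampling error $C_Wn^{-2N/(4N+\varrho)}$. The exponent stays below $1/2$, and they ask for a rate when the trial space grows with $n$.

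We observe that a kernel without bias can also remove the sampling error. Suppose that a symmetric kernel $M$ reproduces smooth functions on $X$, and that weights $w_j$ satisfy $\sum_jM(x,x_j)w_j=1$ on $X$. Then, up to the reproduction error,
\[
 \sum_jw_jf(x_j)=\int_Xf(x)\sum_jM(x,x_j)w_j\,dV(x)=\int_Xf\,dV .
\]
It suffices to impose the equation for $w$ at the sample points, where it involves only pairwise distances. With the sampling error gone, it pays to let the order of the kernel grow with $n$. We do this by multiplying a Gaussian of width $\omega^{-1/2}$ by a radial profile with frequencies of order $\omega$, where $\omega\asymp n^{1/\varrho}$.

Several ingredients have earlier versions. Higher-order radial kernels on unknown manifolds appear in \cite{BH,Divol}, and localized Hermite kernels of growing degree in \cite{Mhaskar}. Multiplication by a Gaussian is a known way to accelerate the Shannon sampling series \cite{Qian}. Approximate partitions of unity by Gaussians at scattered Euclidean nodes are constructed in \cite{LMS}. An equation of the form $Mw=\mathbf1$ also defines the weighting of a metric space \cite{Leinster}, and the density normalization of \cite{CL} is one step of a fixed-point iteration for it. Positive quadrature at scattered points of a known manifold is developed in \cite{FM}. The frequency estimates below use standard tools of semiclassical analysis.

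We prove the following.
\begin{itemize}
\item Our kernels, which depend only on Euclidean distances, reproduce $f$ and $\Delta_Xf$ at all frequencies up to $c\omega$ (Theorem~\ref{thm:reproduce}). The calibrated weights integrate such functions against the unknown volume measure (Theorem~\ref{thm:quadrature}). The errors are $O(e^{-c\omega})$ on analytic manifolds and $O(\omega^{-m})$ for every $m$ on smooth manifolds.
\item On an analytic manifold, the eigenvalues of the resulting graph Laplacian satisfy
\[
 \max_{k\le cn}|\widehat\lambda_k-\lambda_k|\le C\exp(-cn^{1/\varrho})
\]
with probability at least $1-1/n$ (Theorem~\ref{thm:spectrum}). The sampling density needs no smoothness and no upper bound. The order $n^{1/\varrho}$ in the exponent cannot be improved by any estimator (Theorem~\ref{thm:lower}). To our knowledge, neither exponential convergence nor the recovery of a fixed proportion of the $n$ eigenvalues was previously known on an unknown manifold.
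\item For points with fill distance $h$, the discrete solution operator has error $O(h^\alpha)$ from $B^\alpha_{2,\infty}(X)$ to $H^1(X)$ (Theorem~\ref{thm:pde}). For random points this is $(\log n/n)^{\alpha/\varrho}$, with an optimal exponent. Thus, after a change of kernel and quadrature, the joint limit considered in \cite{LSY} has a rate faster than $n^{-1/2}$.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:approx} contains the approximation and quadrature results. Sections~\ref{sec:graph} and \ref{sec:pde} treat the spectrum and the solution operator. Section~\ref{sec:conclusions} lists some open questions. The proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Manifold setting}

Let $X$ be a closed connected smooth submanifold of $\R^d$ of dimension $1\le\varrho<d$, with the induced metric and volume measure $V$. The eigenvalues of $-\Delta_X$ are $0=\lambda_0<\lambda_1\le\cdots$, with real orthonormal eigenfunctions $\varphi_k$. We use the standard bounds $\lambda_k\asymp k^{2/\varrho}$ and $\|\varphi_k\|_{C^3}\le C(1+\lambda_k)^C$. The symbol $\|\cdot\|_p$ denotes the norm of $L_p(X)$ or of $\ell_p$, and $B_r$ is the ball of radius $r$ about $0$ in $\R^\varrho$.

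We write $X\in\mathcal X(\tau,V_0)$ if $V(X)\le V_0$ and the following holds at each $x\in X$. There is a map $F_x:\{u\in T_xX:|u|<\tau\}\to(T_xX)^\perp$ whose graph $\{x+u+F_x(u)\}$ lies in $X$ and contains $X\cap B(x,\tau)$, and $F_x$ extends holomorphically to the complex ball of radius $\tau$ with $|F_x|\le\tau$. Every closed connected real analytic submanifold belongs to such a class.

We treat two cases at once. In the \emph{smooth case}, constants may depend on $X$. In the \emph{analytic case}, $X\in\mathcal X(\tau,V_0)$ and constants depend on $X$ only through $\tau,V_0,d$. They may also depend on fixed parameters, but never on the sample points, on $n$, or on the frequency $\omega$. All estimates are for $\omega\ge\omega_0$, where $\omega_0$ is a large constant.

A quantity is \emph{tempered} if it is at most $\omega^C$. It is \emph{negligible} if it is at most
\begin{equation}\label{eq:negligible}
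 C_m\omega^{-m}\ \text{ for every }m\quad\text{(smooth case)},\qquad
 Ce^{-c\omega}\quad\text{(analytic case)}.
\end{equation}
The letter $\varepsilon$ denotes a negligible quantity that may change from line to line. We write $A\approx B$ if $A-B$ is negligible, in the supremum norm unless stated otherwise. Positive powers and tempered multiples of negligible quantities are negligible.

A family of functions on $B_r$ is \emph{regular} if it is bounded in every $C^m(B_r)$ in the smooth case, or extends holomorphically with a common bound to the complex ball of radius $r$ in the analytic case. The next statement is the Morse lemma for the squared Euclidean distance.

\begin{lemma}\label{lem:chart}
There are $r_0>0$ and charts $y_x:B_{4r_0}\to X\cap B(x,4r_0)$, $x\in X$, such that
\[
 |y_x(z)-x|=|z|,\qquad \Delta_Xf(x)=\Delta_z(f\circ y_x)(0).
\]
The volume density $b_x$ in this chart satisfies $b_x(z)=1+O(|z|^2)$ and $1/2\le b_x\le2$. Put $\beta(x):=\Delta_zb_x(0)$. The functions $y_x-x$, $b_x$, $\beta\circ y_x$ and the coefficients of the metric and its inverse form regular families. Moreover $\|Dy_x\|\le2$, and in the analytic case this bound holds on the complex ball.
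\end{lemma}

\subsection{Function classes on manifolds}

Let $P_j$ project onto the eigenfunctions with $2^j\le(1+\lambda_k)^{1/2}<2^{j+1}$. As in \cite{LSY}, we use the Besov norm $\|f\|_{B^\alpha_{2,\infty}(X)}=\sup_{j\ge0}2^{j\alpha}\|P_jf\|_2$.

We also need approximately band-limited functions. A family of functions $F$ on $B_{2r_0}$, which may depend on $\omega$, has \emph{type} $a$ if its $C^3$ norms are tempered and
\begin{equation}\label{eq:type}
 F(z)\approx\int_{|\xi|\le a\omega}e^{i\xi\cdot z}g(\xi)\,d\xi\quad\text{on }B_{2r_0},
 \qquad\text{with }\|g\|_{L_1}\text{ tempered},
\end{equation}
uniformly over the family. A family of functions $f$ on $X$ has type $a$ if the family of all $f\circ y_x$, $x\in X$, does. Types add under multiplication. They are preserved by linear combinations whose coefficients have tempered total absolute value. By interpolation with the $C^3$ bound, \eqref{eq:type} also holds in $C^2(B_{2r_0})$.

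\begin{lemma}\label{lem:type}
There is a constant $C_0$ such that, for every fixed $a>0$:
\begin{enumerate}
\item[(i)] every regular family on $B_{4r_0}$ has type $a$;
\item[(ii)] the functions $y\mapsto e^{i\xi\cdot y}$ on $X$, with $\xi\in\R^d$ and $|\xi|\le a\omega$, have type $8a$;
\item[(iii)] the eigenfunctions $\varphi_k$ with $\sqrt{\lambda_k}\le a\omega$ have type $C_0a$.
\end{enumerate}
\end{lemma}

Fix $\delta:=\min\{1/2,1/(4C_0)\}$ and set
\[
 W:=\operatorname{span}\{\varphi_k:\sqrt{\lambda_k}\le\delta\omega\}.
\]
Let $\Pi$ be the orthogonal projection onto $W$. The dimension of $W$ is tempered, so its $L_2$ unit ball has type $1/4$.

\section{Infinite-order Gaussian approximation on manifolds}\label{sec:approx}

For a real radial function $\sigma\in C_c^\infty(\R^\varrho)$, define the modulated Gaussian kernel
\[
 K_\sigma(x,y):=\omega^\varrho\,\check\sigma(\omega|x-y|)\,e^{-\omega|x-y|^2},\qquad
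 \check\sigma(r):=(2\pi)^{-\varrho}\int_{\R^\varrho}\cos(r\xi_1)\sigma(\xi)\,d\xi .
\]
Since $\check\sigma$ is an even Schwartz function, for every $m$ we have
\begin{equation}\label{eq:decay}
 |K_\sigma(x,y)|+\omega^{-1}|\nabla_xK_\sigma(x,y)|\le C_{\sigma,m}\,\omega^\varrho(1+\omega|x-y|)^{-m},\qquad x,y\in\R^d .
\end{equation}
Fix a smooth radial function $0\le\chi\le1$ that equals one on $B_{1/2}$ and vanishes outside $B_1$. We use the kernels
\[
 M_s:=K_{\chi(\cdot/s)},\qquad J:=\omega^2K_{(1-|\xi|^2)\chi},
\]
and we denote their integral operators on $L_2(X)$ by the same letters. Finally, put
\[
 D(x):=\omega^2-2\varrho\omega+\beta(x).
\]

\begin{theorem}\label{thm:reproduce}
Fix $s>0$.
\begin{enumerate}
\item[(i)] The functions $M_s(x,\cdot)$, $x\in X$, have type $9s$, and the functions $J(x,\cdot)$ have type $9$.
\item[(ii)] For every family of type $a<s/2$, we have $M_sf\approx f$.
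\item[(iii)] For every family of type $a<1/2$, we have $Jf\approx Df+\Delta_Xf$. In particular, $J\mathbf1\approx D$.
\end{enumerate}
\end{theorem}

The curvature appears only in the multiplier $D$. It disappears after centering, as in the construction of \cite{LSY}. The next estimate controls the frequencies that Theorem~\ref{thm:reproduce} does not cover.

\begin{proposition}\label{prop:coercive}
For all $v\in L_2(X)$,
\[
 \langle(D-J)v,v\rangle\ge\delta^2\omega^2\|v-\Pi v\|_2^2-C\omega\|v\|_2^2 .
\]
\end{proposition}

We now discretize. Let $x_1,\dots,x_n\in X$, with fill distance $h:=\sup_{x\in X}\min_j|x-x_j|$. We consider two sampling settings.
\begin{enumerate}
\item[(D)] The points are arbitrary, $\omega\le c_*/h$, and $\mathcal W:=\{w\in[0,\infty)^n:\|w\|_1\le\omega\}$.
\item[(R)] The points are independent with a common law $P_X\ge q_0V$ for some $q_0>0$, $\omega\le c_*n^{1/\varrho}$, and $\mathcal W:=\{w\in\R^n:\|w\|_1\le\omega\}$.
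\end{enumerate}
The \emph{calibrated weights} are any solution of the linear program
\begin{equation}\label{eq:calibration}
 \min_{w\in\mathcal W}\ \max_{1\le i\le n}\Bigl|\sum_{j=1}^nM_{40}(x_i,x_j)w_j-1\Bigr| .
\end{equation}
We have not tried to optimize the number $40$.

\begin{theorem}\label{thm:quadrature}
There is $c_*>0$, depending only on $\varrho$, $\chi$ and, in setting {\rm(R)}, on $q_0$, with the following property. In setting {\rm(D)}, and on an event of probability at least $1-1/n$ in setting {\rm(R)}, every family of type $a<20$ satisfies
\begin{equation}\label{eq:quadrature}
 \sum_{j=1}^nw_jf(x_j)\approx\int_Xf\,dV .
\end{equation}
\end{theorem}

Random points have $h\le C(\log n/n)^{1/\varrho}$ with high probability, so setting (D) also applies to them. Allowing signed weights in setting (R) removes this logarithm.

\section{Application to the spectrum of the graph Laplacian}\label{sec:graph}

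With the calibrated weights, define the graph Laplacian
\begin{equation}\label{eq:graph}
 (Lu)_i:=\sum_{j=1}^nJ(x_i,x_j)\,w_j\,(u_i-u_j),\qquad u\in\C^n .
\end{equation}
It is computed from $\varrho$, $\omega$ and the distances $|x_i-x_j|$. List its eigenvalues $\widehat\lambda_0,\widehat\lambda_1,\dots$ with algebraic multiplicity, in order of nondecreasing real part. In setting (D) they are real.

\begin{theorem}\label{thm:spectrum}
In setting {\rm(D)}, and with probability at least $1-1/n$ in setting {\rm(R)},
\begin{equation}\label{eq:spectrum}
 \max_{k\le c\omega^\varrho}|\widehat\lambda_k-\lambda_k|\le\varepsilon,
\end{equation}
where $\varepsilon$ is negligible in the sense of \eqref{eq:negligible}. For these $k$, every eigenvector $u$ of $\widehat\lambda_k$ with $\|u\|_\infty=1$ satisfies $\max_i|u_i-\varphi(x_i)|\le\varepsilon$ for some $\varphi\in W\cap\operatorname{span}\{\varphi_j:|\lambda_j-\lambda_k|\le\varepsilon\}$.

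In particular, in setting {\rm(R)} with $\omega=c_*n^{1/\varrho}$ and $n$ large,
\[
 \max_{k\le cn}|\widehat\lambda_k-\lambda_k|\le
 \begin{cases}
 C\exp(-cn^{1/\varrho}),&\text{uniformly over }X\in\mathcal X(\tau,V_0),\\
 C_mn^{-m}\ \text{for every }m,&\text{for every smooth }X .
 \end{cases}
\]
\end{theorem}

No spectral gap is assumed, and the matrix is the same in the two cases. Since the eigenvalues are matched by index, there are no spurious eigenvalues in this range. The next result shows that the exponential rate is optimal.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$, $\tau\le1/2$ and $V_0\ge2V(\mathbb S^\varrho)$. There is a constant $C$ such that, for all large $n$ and every estimator $\widehat\lambda=\widehat\lambda(x_1,\dots,x_n)$,
\[
 \sup_{X\in\mathcal X(\tau,V_0)}\mathbb P\bigl\{|\widehat\lambda-\lambda_k(X)|\ge\exp(-Cn^{1/\varrho})\bigr\}\ge\frac13,
\]
where the points are independent and uniform on $X$.
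\end{theorem}

\begin{remark}
The exponential accuracy does not come with exponential sensitivity. Suppose that the entries of the two kernel matrices are perturbed by at most $\eta$. Then the residual of the computed weights in \eqref{eq:calibration} grows by at most $2\omega\eta$. For given weights, $L$ changes by at most $2\omega\eta$ as an operator on $\ell_\infty$. Each later step in the proof of \eqref{eq:spectrum} multiplies these errors by a tempered factor. Hence \eqref{eq:spectrum} holds with $\varepsilon+\omega^C\eta$ in place of $\varepsilon$ whenever $\eta\le\omega^{-C}$.
\end{remark}

\section{Application to elliptic solution operators}\label{sec:pde}

Let $\kappa>0$ and $G:=(\kappa I-\Delta_X)^{-1}$. We work in setting (D) and discard the points of weight zero. Given the values of a source $f$ at the remaining points, solve $(\kappa I+L)u=(f(x_j))_j$ and set
\[
 \widehat Gf:=\sum_jM_1(\cdot,x_j)\,w_ju_j .
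\]

\begin{theorem}\label{thm:pde}
Let $X$ be smooth, let $h$ be sufficiently small, and take $\omega=c_*/h$. Then $\kappa I+L$ is invertible and, for every $\alpha>\varrho/2$,
\begin{equation}\label{eq:pde}
 \|\widehat G-G\|_{B^\alpha_{2,\infty}(X)\to H^1(X)}\le C_\alpha h^\alpha .
\end{equation}
Conversely, every method that uses the values of $f$ at $n$ given points has worst-case $H^1(X)$ error at least $c_\alpha n^{-\alpha/\varrho}$ on the unit ball of $B^\alpha_{2,\infty}(X)$, even if $X$ is known.
\end{theorem}

\begin{remark}
For quasi-uniform points the two bounds match. For independent points with law $P_X\ge q_0V$, the upper bound is $C_\alpha(\log n/n)^{\alpha/\varrho}$ with high probability. The manifold, the source class and the norm are those of \cite[Section~5]{LSY}. Here the density is not used, no trial space is held fixed, and the method does not depend on $\alpha$. We make no claim about the joint rate of the particular estimator of \cite{LSY}.
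\end{remark}

\section{Conclusions}\label{sec:conclusions}

A kernel that reproduces functions on an unknown manifold also determines its own quadrature weights. For modulated Gaussian kernels, this makes both the bias and the sampling error of the graph Laplacian negligible on a fixed proportion of its spectrum. On analytic manifolds the resulting error is minimax up to the constant in the exponent.

The results are asymptotic. They concern dense matrices with signed edge weights, and points that lie on the manifold or extremely close to it. We do not know the sharp constant in the exponent or the largest proportion of eigenvalues that can be recovered. Manifolds with boundary also remain open, because the reproduction property fails near the boundary.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
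Near $x$, write $X$ as a graph $y=x+u+F_x(u)$ with $F_x(0)=0$ and $DF_x(0)=0$. Then $F_x(u)=A(u)u$, where $A(u):=\int_0^1DF_x(tu)\,dt=O(|u|)$. Define
\[
 z(u):=\bigl(I+A(u)^\top A(u)\bigr)^{1/2}u=u+O(|u|^3),
\]
where the square root is given by its power series. For real $u$ we have $|z(u)|^2=|u|^2+|F_x(u)|^2=|y-x|^2$.

The maps $F_x$ form a regular family on a fixed ball. The smooth or holomorphic inverse function theorem therefore gives a regular family of inverses $u(z)$ on a fixed ball. Set $y_x(z):=x+u(z)+F_x(u(z))$. Since $|u|\le|y-x|$, its image is the stated set when $r_0$ is small.

The metric is $I+O(|u|^2)$ in the coordinates $u$, and hence $I+O(|z|^2)$ in the coordinates $z$. This gives the formula for $\Delta_Xf(x)$ and the expansion of $b_x$. The quadratic part of $b_x$ depends only on the second fundamental form $\mathrm{II}=D^2F_x(0)$. Indeed,
\[
 b_x(z)=\frac{\det(I+DF_x^\top DF_x)^{1/2}}{\det Dz(u)}
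 =1+\tfrac14|\mathrm{II}(z,\cdot)|^2-\tfrac18\langle\operatorname{tr}\mathrm{II},\mathrm{II}(z,z)\rangle+O(|z|^3).
\]
Thus $\beta=\frac12|\mathrm{II}|^2-\frac14|\operatorname{tr}\mathrm{II}|^2$, which is smooth, or analytic, on $X$. The remaining bounds hold after decreasing $r_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:type}]
Let $F$ be one of the listed functions, written in a chart. Its $C^3$ norm is tempered. It suffices to find a cutoff $\zeta\in C_c^\infty(B_{3r_0})$, with $0\le\zeta\le1$ and $\zeta=1$ on $B_{2r_0}$, such that $\widehat{\zeta F}$ has negligible $L_1$ norm outside the ball of the asserted radius. Fourier inversion then gives \eqref{eq:type}.

\emph{Smooth case.} Fix any such $\zeta$. We show that $|\widehat{\zeta F}(\eta)|\le C_m\omega^C|\eta|^{-m}$ outside that ball, for every $m$. In (i) this follows by integration by parts. In (ii), for $|\eta|\ge4a\omega$, the phase $\xi\cdot y_x(z)-\eta\cdot z$ has gradient of length at least $|\eta|/2$, and all its derivatives are $O(|\eta|)$. The nonstationary phase estimate applies.

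In (iii), $F$ solves $(\mathcal P+\lambda_k)F=0$, where $\mathcal P$ is $\Delta_X$ in the chart. Let $p(z,\eta)\ge|\eta|^2/4$ be the principal symbol of $-\mathcal P$. For $|\eta|\ge4a\omega$ we have $p-\lambda_k\ge|\eta|^2/8$. With $\mathcal P^t$ the formal transpose,
\[
 (\mathcal P^t+\lambda_k)\Bigl(\frac{e^{-i\eta\cdot z}\zeta}{\lambda_k-p}\Bigr)=e^{-i\eta\cdot z}(\zeta-\zeta_1),
 \qquad \|\zeta_1\|_{C^m}\le C_m|\eta|^{-1}\|\zeta\|_{C^{m+2}} .
\]
Integrating against $F$ gives $\widehat{\zeta F}(\eta)=\widehat{\zeta_1F}(\eta)$. Iteration proves the bound.

\emph{Analytic case.} We first show that, for unit vectors $v$,
\begin{equation}\label{eq:derivatives}
 |\partial_v^jF|\le\omega^C(eb\omega)^j\quad\text{on }B_{3r_0},\qquad 0\le j\le c\omega,
\end{equation}
with $b=a/4$ in (i), $b=2a$ in (ii), and $b=Ca$ in (iii). In (i) and (ii) we have $|F(z)|\le Ce^{b\omega|\operatorname{Im}z|}$ on the complex ball, using $|\operatorname{Im}y_x(z)|\le2|\operatorname{Im}z|$. Cauchy's estimate on a disc of radius $j/(b\omega)$ gives \eqref{eq:derivatives}.

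In (iii) we use the familiar lifting $U(z,t)=F(z)e^{t\sqrt{\lambda_k}}$, which solves $(\mathcal P+\partial_t^2)U=0$. By interior analyticity for elliptic equations with analytic coefficients \cite{MN}, a solution on a ball of radius $r\le r_0/2$ satisfies $|\partial_v^jU|\le j!\,(C/r)^j\sup|U|$ at the center. The constant does not depend on $r$, because the rescaled coefficients are uniformly analytic. Taking $r=j/(a\omega)$ gives \eqref{eq:derivatives}.

For every integer $N$ there is a cutoff $\zeta$ as above with $|\partial_v^j\zeta|\le(CN)^j$ for $j\le N$ \cite[Theorem~1.4.2]{Hormander}. Take $N=\lfloor c\omega\rfloor$ with $c$ so small that $CN\le(3-e)b\omega$. Leibniz's rule gives $|\partial_v^N(\zeta F)|\le\omega^C(3b\omega)^N$, and hence
\[
 |\widehat{\zeta F}(\eta)|\le\omega^C(3b\omega/|\eta|)^N .
\]
The integral over $|\eta|\ge4b\omega$ is at most $\omega^C(3/4)^N$. Thus $F$ has type $4b$.
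\end{proof}

\subsection{Proofs for Section~\ref{sec:approx}}

We use the representation
\begin{equation}\label{eq:window}
 e^{-\omega|z|^2}=\int e^{i\xi\cdot z}\Gamma(\xi)\,d\xi
\end{equation}
in $\R^\varrho$ and in $\R^d$, where $\Gamma$ is the centered Gaussian density with covariance $2\omega I$. For every fixed $a>0$, the integral of $(1+|\xi|^2)\Gamma$ over $|\xi|\ge a\omega$ is $O(e^{-c\omega})$.

\begin{proof}[Proof of Theorem~\ref{thm:reproduce}]
(i) Suppose that $\sigma$ vanishes outside $B_s$. Then $\check\sigma$ is even and entire, with $|\check\sigma(r)|\le Ce^{s|\operatorname{Im}r|}$. Since $|\operatorname{Im}\sqrt{y\cdot y}|\le|\operatorname{Im}y|$ on $\C^d$, the Schwartz function $\check\sigma(|y|)$ on $\R^d$ has an entire extension bounded by $Ce^{s|\operatorname{Im}y|}$. By the Paley--Wiener--Schwartz theorem, its Fourier transform is supported in the ball of radius $s$.

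Together with \eqref{eq:window}, this shows that $K_\sigma(x,\cdot)$ is, up to a negligible error, a superposition of tempered mass of the waves $e^{i\xi\cdot y}$ with $|\xi|\le\frac98s\omega$. Lemma~\ref{lem:type}(ii) gives type $9s$.

(ii) and (iii). Let $a'=s/2$ in (ii) and $a'=1/2$ in (iii), and fix $a<a''<a'$. The family $F=b_x\cdot(f\circ y_x)$ has type $a''$. Let $\widetilde F=\int e^{i\xi\cdot z}g(\xi)\,d\xi$ be its approximation in \eqref{eq:type}, and put $H:=e^{-\omega|z|^2}\widetilde F$. Because of the Gaussian factor, distances larger than $2r_0$ contribute a negligible amount to the integrals below. By Lemma~\ref{lem:chart},
\[
 K_\sigma f(x)\approx\int_{B_{2r_0}}\omega^\varrho\check\sigma(\omega|z|)e^{-\omega|z|^2}F(z)\,dz
 \approx\int_{\R^\varrho}\omega^\varrho\check\sigma(\omega|z|)H(z)\,dz
 =\int\sigma(\xi/\omega)\,(g*\Gamma)(\xi)\,d\xi .
\]
The integral of $(1+|\xi|^2)|g*\Gamma|$ over $|\xi|\ge a'\omega$ is negligible. In the last integral we may therefore replace $\sigma(\xi/\omega)$ by $1$ in (ii), and by $1-|\xi|^2/\omega^2$ in (iii). This gives
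\[
 M_sf(x)\approx H(0)\approx f(x),\qquad Jf(x)\approx\omega^2H(0)+\Delta H(0).
\]
Finally, $\widetilde F\approx F$ in $C^2$, and the gradients of $b_x$ and $e^{-\omega|z|^2}$ vanish at $0$. Hence $\Delta H(0)\approx\Delta_Xf(x)+(\beta(x)-2\varrho\omega)f(x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coercive}]
Write $\sigma(\xi)=(1-|\xi|^2)\chi(\xi)=\psi(|\xi|^2)$ with $\psi\in C_c^\infty(\R)$. We use the semiclassical functional calculus \cite[Proposition~2.1]{BGT}. In a chart with metric $g$, let $\theta_1,\theta_2$ be cutoffs with $\theta_2=1$ near the support of $\theta_1$. Then $\theta_1\psi(-\Delta_X/\omega^2)$ differs by $O(1/\omega)$, in the $L_2$ operator norm, from the operator with Lebesgue kernel
\[
 \theta_1(u)\theta_2(u')\Bigl(\frac{\omega}{2\pi}\Bigr)^\varrho\int e^{i\omega(u-u')\cdot\xi}\psi\bigl(g_u^{-1}(\xi,\xi)\bigr)\,d\xi
 =\theta_1(u)\theta_2(u')\,\omega^\varrho\check\sigma\bigl(\omega|u-u'|_{g_u}\bigr)\sqrt{\det g_u}.
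\]
The constant depends on finitely many derivatives of the metric and the cutoffs.

The corresponding points of $X$ are at Euclidean distance $|u-u'|_{g_u}+O(|u-u'|^2)$. Also $\sqrt{\det g_{u'}}=\sqrt{\det g_u}+O(|u-u'|)$ and $1-e^{-\omega r^2}\le\omega r^2$. The displayed kernel therefore differs from that of $\theta_1K_\sigma\theta_2$ by at most $C\omega^{\varrho-1}(1+\omega|u-u'|)^{-\varrho-1}$. The operator $\theta_1K_\sigma(1-\theta_2)$ is $O(1/\omega)$ by \eqref{eq:decay}. The Schur test and a finite partition of unity give
\[
 \|J-\omega^2\psi(-\Delta_X/\omega^2)\|_{L_2\to L_2}\le C\omega .
\]
The claim follows because $D=\omega^2+O(\omega)$, $\sigma\le1$, and $\sigma(\xi)\le1-\delta^2$ for $|\xi|\ge\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadrature}]
Write $M=M_{40}$. The functions $M(x,\cdot)$ have type $A:=360$. We establish two facts.
\begin{enumerate}
\item[(a)] Every real family of type $A$ satisfies $\|f\|_\infty\le\omega^{1/2}\max_j|f(x_j)|+\varepsilon$.
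\item[(b)] The minimum in \eqref{eq:calibration} is negligible.
\end{enumerate}
These imply the theorem. The function $\sum_jw_jM(\cdot,x_j)-1$ has type $A$, since $\|w\|_1\le\omega$. By (b) it is negligible at the sample points, and by (a) it is negligible on $X$. For $f$ of type $a<20$, Theorem~\ref{thm:reproduce}(ii) and the symmetry of $M$ give
\[
 \sum_jw_jf(x_j)\approx\sum_jw_j(Mf)(x_j)=\int_Xf\sum_jw_jM(\cdot,x_j)\,dV\approx\int_Xf\,dV .
\]

\emph{Setting {\rm(D)}.} Let $M'=M_{800}$, so that $M'f\approx f$ for $f$ of type $A$. By \eqref{eq:decay}, $M'f$ has Lipschitz constant at most $C\omega\|f\|_\infty$. Here and in the next paragraph, $C$ depends only on $\varrho$ and $\chi$, because $b_x\le2$ and $\omega\ge\omega_0$. Hence
\[
 \|f\|_\infty\le\max_j|f(x_j)|+Ch\omega\|f\|_\infty+\varepsilon,
\]
which gives (a) when $c_*$ is small.

For (b), partition $X$ into measurable sets $V_j$ whose points are within distance $h$ of $x_j$, and define
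\[
 Tg:=\sum_j\int_{V_j}\bigl(M'(\cdot,x_j)-M'(\cdot,y)\bigr)g(y)\,dV(y).
\]
By \eqref{eq:decay}, the norm of $T$ on $L_\infty(X)$ is at most $Ch\omega\le1/3$. Thus $g:=(I+T)^{-1}\mathbf1$ takes values in $[1/2,3/2]$, and $w_j^*:=\int_{V_j}g\,dV$ defines an element of $\mathcal W$. For $f$ of type $A$,
\[
 \int_Xf\,dV=\int_Xf\,(g+Tg)\,dV=\sum_jw_j^*(M'f)(x_j)+\int_Xg\,(f-M'f)\,dV\approx\sum_jw_j^*f(x_j).
\]
Taking $f=M(x_i,\cdot)$ and using $M\mathbf1\approx1$ proves (b).

\emph{Setting {\rm(R)}.} Put
\[
 N:=\Bigl\lceil\frac{\log\omega}{4\log(8\varrho)}\Bigr\rceil,\qquad
 r:=\frac{N}{64e\varrho(A+1)\,\omega}.
\]
Then $(8\varrho)^N\le8\varrho\,\omega^{1/4}$ and $\omega r^2\to0$. Choose a set $Z\subset X$ of at most $C\omega^\varrho$ points such that the sets $y_x(B_r)$, $x\in Z$, cover $X$. Let $\mathcal E$ be the following event. For every $x\in Z$, every real polynomial $p$ of degree at most $N$ and every $t\ge0$, if $|p|\le t$ at the coordinates of all sample points in $y_x(B_r)$, then $|p|\le t$ on at least half of $B_r$.

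To estimate $\mathbb P(\mathcal E)$, write $P_X$ as a mixture with the component $q_0V$, and keep only the points drawn from this component. Let $\mu:=n\omega^{-\varrho}\ge c_*^{-\varrho}$. By Chernoff's bound, the number $m$ of these points in $y_x(B_r)$ is at least $c\mu N^\varrho$, except with probability $\exp(-c\mu N^\varrho)$. Given $m$, their coordinates are independent with density proportional to $b_x$. Under this law, a set that fills half of $B_r$ has probability at least $1/8$.

The sets $\{|p|>t\}$ form a class of VC dimension at most $v=CN^\varrho$. For $m\ge\max\{v,16\}$, the probability that $m$ independent points miss some set of such a class with probability at least $1/8$ is at most $2(2em/v)^v2^{-m/16}$ \cite{BEHW}. This is at most $e^{-cm}$ if $c_*$ is small in terms of $\varrho$ and $q_0$. Decreasing $c_*$ once more, we obtain
\[
 \mathbb P(\mathcal E^c)\le C\omega^\varrho\exp(-c\mu N^\varrho)\le C\omega^{\varrho-c\mu}\le\frac1{\mu\omega^\varrho}=\frac1n .
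\]

We prove (a) on $\mathcal E$. Let $|f|$ attain its maximum at $y_x(z_0)$, with $x\in Z$ and $z_0\in B_r$. Multiply the approximation \eqref{eq:type} of $f\circ y_x$ by the integral \eqref{eq:window} restricted to $|\xi|\le\omega$, and take the real part. This gives a function $H$ on $\R^\varrho$ with spectrum in $|\xi|\le(A+1)\omega$ such that
\[
 H\approx e^{-\omega|z|^2}f\circ y_x\ \text{ on }B_{2r_0},\qquad \sup_{\R^\varrho}|H|\le\|f\|_\infty+\varepsilon .
\]
Let $p$ be its Taylor polynomial of degree $N-1$ at $0$. By Bernstein's inequality for band-limited functions,
\[
 \sup_{B_r}|H-p|\le\frac{((A+1)\omega r)^N}{N!}\sup|H|\le(64\varrho)^{-N}\sup|H|=:\eta .
\]
Thus $|p|\le t:=\max_j|f(x_j)|+\eta+\varepsilon$ at the sample points in $B_r$, and hence on half of $B_r$. The Remez inequality \cite{BG} states that $\sup_{B_r}|p|\le(4\varrho|B_r|/|E|)^N\sup_E|p|$ for measurable $E\subset B_r$. Therefore
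\[
 \tfrac34\|f\|_\infty\le|H(z_0)|+\varepsilon\le(8\varrho)^Nt+\eta+\varepsilon
 \le8\varrho\,\omega^{1/4}\max_j|f(x_j)|+\tfrac14\|f\|_\infty+\varepsilon,
\]
which proves (a).

For (b), put $f_\theta:=\sum_i\theta_iM(x_i,\cdot)$ for $\theta\in\R^n$. By the minimax theorem, the minimum in \eqref{eq:calibration} equals
\[
 \max_{\|\theta\|_1\le1}\Bigl(\sum_i\theta_i-\omega\max_j|f_\theta(x_j)|\Bigr).
\]
By $M\mathbf1\approx1$ and (a), we have $\sum_i\theta_i\approx\int_Xf_\theta\,dV\le V(X)\omega^{1/2}\max_j|f_\theta(x_j)|+\varepsilon$. The maximum is therefore at most $\varepsilon$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:graph}}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
We use only \eqref{eq:quadrature} and the bound $\|w\|_1\le\omega$. Give $\C^n$ the norm $\|\cdot\|_\infty$ and $W$ the norm $\|\cdot\|_2$. Let $\Lambda$ be $-\Delta_X$ on $W$, and let $R$ denote restriction to the sample points. Define $Q:\C^n\to W$ by
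\[
 Qu:=\sum_{\varphi_k\in W}\Bigl(\sum_jw_ju_j\varphi_k(x_j)\Bigr)\varphi_k .
\]
The norms of $L$, $\Lambda$, $R|_W$ and $Q$ are tempered.

\emph{Step 1: consistency.} For $\varphi$ in the unit ball of $W$, Theorem~\ref{thm:reproduce} and \eqref{eq:quadrature} give
\[
 \sum_jJ(x,x_j)w_j\approx D(x),\qquad \sum_jJ(x,x_j)w_j\varphi(x_j)\approx D(x)\varphi(x)+\Delta_X\varphi(x).
\]
Hence, in operator norm,
\begin{equation}\label{eq:intertwine}
 LR\approx R\Lambda,\qquad QR\approx I,\qquad QL\approx\Lambda Q .
\end{equation}
The second relation is \eqref{eq:quadrature} for the products $\varphi_k\varphi_l$. The third follows from the first, because $L$ is symmetric for the bilinear form $\sum_jw_ju_jv_j$.

\emph{Step 2: stability.} We claim that, for all $u\in\C^n$ and all $z\in\C$ with $\operatorname{Re}z\le\delta^2\omega^2/2$,
\begin{equation}\label{eq:apriori}
 \|u\|_\infty\le\omega^C\bigl(\|(L-z)u\|_\infty+\|Qu\|_2\bigr).
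\end{equation}
Let $\|u\|_\infty=1$, and denote the sum in parentheses by $\rho$. Define a function on $X$ by
\[
 v:=\frac1{D-z}\sum_jJ(\cdot,x_j)w_ju_j .
\]
We have $|\omega^2-2\varrho\omega-z|\ge\omega^2/2$, and $\beta$ is regular in the charts. So the functions $1/(D-z)$ are regular in the charts, uniformly in $z$, and $v$ has type $10$. By Step 1, $((L-z)u)_i\approx(D(x_i)-z)(u_i-v(x_i))$. Therefore
\begin{equation}\label{eq:uv}
 \|u-Rv\|_\infty\le\rho+\varepsilon .
\end{equation}
The products $J(x,\cdot)v$ and $\varphi_kv$, $\varphi_k\in W$, have type $19$. Replace $u$ by $Rv$ in the definitions of $v$ and $Qu$, and apply \eqref{eq:quadrature}. This yields
\begin{equation}\label{eq:vequation}
 \|(D-z-J)v\|_\infty+\|\Pi v\|_2\le\omega^C\rho+\varepsilon .
\end{equation}
By Proposition~\ref{prop:coercive},
\[
 \operatorname{Re}\langle(D-z-J)v,v\rangle\ge\tfrac14\delta^2\omega^2\|v\|_2^2-\delta^2\omega^2\|\Pi v\|_2^2 .
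\]
Hence $\|v\|_2\le\omega^C\rho+\varepsilon$. Since $\|Jv\|_\infty\le\omega^C\|v\|_2$, \eqref{eq:vequation} gives a bound of the same form for $\|v\|_\infty$. Now \eqref{eq:uv} gives $1\le\omega^C\rho+\varepsilon$, which proves \eqref{eq:apriori}.

\emph{Step 3: counting eigenvalues.} Put $\widetilde Q:=(QR)^{-1}Q\approx Q$. Then $P:=R\widetilde Q$ is the projection onto $RW$ along $\ker Q$, and its norm is tempered. By \eqref{eq:intertwine}, $LP\approx R\Lambda\widetilde Q$ and $PL(I-P)\approx0$. Thus
\[
 L\approx L_0:=R\Lambda\widetilde Q+(I-P)L(I-P).
\]
The matrix $L_0$ leaves $RW$ and $\ker Q$ invariant. On $RW$ it is similar to $\Lambda$. On $\ker Q$, \eqref{eq:apriori} gives $\|u\|_\infty\le\omega^C\|(L_0-z)u\|_\infty$. Consequently,
\[
 \|(L_0-z)^{-1}\|\le\omega^C\bigl(1+\operatorname{dist}(z,\operatorname{spec}\Lambda)^{-1}\bigr),
 \qquad\operatorname{Re}z\le\delta^2\omega^2/2 .
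\]
By a Neumann series, there is a negligible $\varepsilon_1>0$ with the following property. For every $t\in[0,1]$, all eigenvalues of $L_0+t(L-L_0)$ in this half-plane lie in the closed discs of radius $\varepsilon_1$ about the eigenvalues of $\Lambda$.

The diameters of these discs sum to at most $2\varepsilon_1\dim W$, which is negligible. So some line $\operatorname{Re}z=\ell$ with $\delta^2\omega^2/4<\ell<\delta^2\omega^2/2$ meets no disc. Consider the connected components of the union of the discs to the left of this line. By continuity in $t$, each component contains as many eigenvalues of $L$ as of $\Lambda$. Different components have disjoint projections onto the real axis. Hence
\[
 |\widehat\lambda_k-\lambda_k|\le2\varepsilon_1\dim W\qquad\text{whenever }\lambda_k\le\delta^2\omega^2/4 .
\]
This range includes all $k\le c\omega^\varrho$, which proves \eqref{eq:spectrum}.

\emph{Step 4: eigenvectors.} Let $Lu=\widehat\lambda_ku$ and $\|u\|_\infty=1$, and put $\varphi:=\widetilde Qu$. By \eqref{eq:intertwine} and Step 3, $\|(\Lambda-\lambda_k)\varphi\|_2\le\varepsilon_2$ for a negligible $\varepsilon_2>0$. It follows that $(L-\widehat\lambda_k)(u-R\varphi)\approx0$. Also $Q(u-R\varphi)=0$, so \eqref{eq:apriori} gives $u\approx R\varphi$. Deleting the components of $\varphi$ with $|\lambda_j-\lambda_k|>\sqrt{\varepsilon_2}$ changes it by at most $\sqrt{\varepsilon_2}$ in $L_2(X)$, and hence negligibly in the supremum norm.
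\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathbb S$ be the unit sphere in $\R^{\varrho+1}\subset\R^d$, and let $\mathcal H_m$ be the space of real spherical polynomials of degree at most $m$. The eigenvalue $\lambda:=\lambda_k(\mathbb S)>0$ belongs to the spherical harmonics of some degree $\ell$. Choose $m\asymp n^{1/\varrho}$ with $\dim\mathcal H_m>n$. Put $\mathcal H:=\mathcal H_{2m+2\ell}$ and $\eta:=e^{-C_1m}$, and consider
\[
 \mathcal B:=\{\phi\in\mathcal H:\|\phi\|_2\le\eta\},\qquad X_\phi:=\{(1+\phi(\theta))\theta:\theta\in\mathbb S\}.
\]
On a fixed ball of $\C^{\varrho+1}$, the harmonic polynomial extension of $\phi\in\mathcal B$ is bounded by $C^m\eta$. For large $C_1$ this tends to zero exponentially in $m$. The graph function $1-\sqrt{1-u\cdot u}$ of the sphere is holomorphic for $|u|<1$ and is bounded by $\tau/2$ for $|u|\le\tau\le1/2$. By the holomorphic implicit function theorem, $X_\phi\in\mathcal X(\tau,V_0)$ for all $\phi\in\mathcal B$ when $n$ is large.

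The metric of $X_\phi$, pulled back to $\mathbb S$, is $(1+\phi)^2g_{\mathbb S}+d\phi\otimes d\phi$. First-order perturbation theory for a multiple eigenvalue \cite[Chapters~II and VII]{Kato} gives
\begin{equation}\label{eq:perturbation}
 \lambda_k(X_\phi)=\lambda+\mu_j(\mathcal A_\phi)+O(\|\phi\|_{C^1}^2),\qquad
 \mathcal A_\phi(Y):=\int_{\mathbb S}\phi\,\bigl((\varrho-2)|\nabla Y|^2-\varrho\lambda Y^2\bigr)\,dV .
\end{equation}
Here $\mathcal A_\phi$ is a quadratic form on the harmonics of degree $\ell$, $\mu_j$ is its $j$th eigenvalue, and $j$ depends only on $k$. The remainder is at most $m^C\eta^2$. The form $\mathcal A_\phi$ depends only on the integrals of $\phi$ against $\mathcal H_{2\ell}$, and $\mathcal A_{\mathbf1}=-2\lambda I$.

Fix $\theta_1,\dots,\theta_n\in\mathbb S$. We construct a perturbation that vanishes at these points and acts on $\lambda_k$ like a dilation. Choose $p\in\mathcal H_m$ vanishing at all $\theta_i$, with $\|p\|_\infty=1$. By Bernstein's inequality, $|p|\ge1/2$ on a cap of radius $1/(2m)$. On great circles through the center of this cap, every $Y\in\mathcal H_{2\ell}$ is a trigonometric polynomial of degree at most $2\ell$. So $|Y|\ge m^{-C}\|Y\|_\infty$ at some point of the cap. Since $\|\nabla Y\|_\infty\le2\ell\|Y\|_\infty$, it follows that
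\[
 \int_{\mathbb S}p^2Y^2\,dV\ge m^{-C}\|Y\|_2^2,\qquad Y\in\mathcal H_{2\ell}.
\]
Inverting this Gram form, we find $Y\in\mathcal H_{2\ell}$ such that $\psi:=p^2Y\in\mathcal H$ has the same integrals against $\mathcal H_{2\ell}$ as $\mathbf1$, and $\|\psi\|_2\le m^{C_2}$. Thus $\psi(\theta_i)=0$ for all $i$, and $\mathcal A_\psi=-2\lambda I$.

Put $t:=\eta\,m^{-C_2}/(4\dim\mathcal H)$. Let $\mathcal B'$ be the ball $\mathcal B$ shrunk by the factor $1-1/(4\dim\mathcal H)$. It has at least $3/4$ of the volume of $\mathcal B$. For $\phi\in\mathcal B'$ we have $\phi+t\psi\in\mathcal B$, and the two manifolds give the same data $x_i=(1+\phi(\theta_i))\theta_i$. By \eqref{eq:perturbation}, their $k$th eigenvalues differ by at least $2\lambda t-2m^C\eta^2\ge\lambda t$. Any estimator therefore errs by at least $\lambda t/2$ on one of the two. Since translation preserves volume, it makes such an error on a proportion at least $3/8$ of $\mathcal B$.

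Now take the $\theta_i$ independent and uniform. By Fubini's theorem, there is $\phi\in\mathcal B$ for which the error is at least $\lambda t/2\ge\exp(-Cn^{1/\varrho})$ with probability at least $3/8$. The law of this sample is within total variation distance $Cn\|\phi\|_{C^1}=o(1)$ of the law of a uniform sample on $X_\phi$. This proves the theorem.
\end{proof}

\subsection{Proof for Section~\ref{sec:pde}}

\begin{proof}[Proof of Theorem~\ref{thm:pde}]
Let $\nu:=\sum_jw_j\delta_{x_j}$ and $Eu:=\sum_jM_1(\cdot,x_j)w_ju_j$. Discarding zero weights does not affect \eqref{eq:quadrature}, so the proof of Theorem~\ref{thm:spectrum} still applies. The matrix $L$ is self-adjoint on $L_2(\nu)$ and its eigenvalues are at least $-\varepsilon$. Hence $(\kappa I+L)^{-1}$ exists and has norm at most $2/\kappa$ on $L_2(\nu)$.

The function $M_1(x,\cdot)^2$ has type $18$ and integral at most $C\omega^\varrho$, and it is at least $c\omega^{2\varrho}$ on $B(x,1/\omega)$. Thus \eqref{eq:quadrature} gives
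\begin{equation}\label{eq:regular}
 \nu\bigl(B(x,1/\omega)\bigr)\le C\omega^{-\varrho},\qquad x\in X .
\end{equation}
By \eqref{eq:decay}, \eqref{eq:regular} and the Schur test,
\begin{equation}\label{eq:extension}
 \|Eu\|_{H^1(X)}\le C\omega\|u\|_{L_2(\nu)} .
\end{equation}

\emph{Low frequencies.} Let $\varphi$ lie in the unit ball of $W$. By \eqref{eq:quadrature} and Theorem~\ref{thm:reproduce}(ii), $ER\varphi\approx\varphi$. Both sides have tempered $C^2$ norms, so this also holds in $H^1(X)$. By \eqref{eq:intertwine}, $(\kappa I+L)^{-1}R\varphi\approx RG\varphi$ in $L_2(\nu)$. Hence
\begin{equation}\label{eq:low}
 \|\widehat G\varphi-G\varphi\|_{H^1(X)}\le\varepsilon\|\varphi\|_2,\qquad\varphi\in W .
\end{equation}

\emph{Stability.} We claim that
\begin{equation}\label{eq:stable}
 \|E(\kappa I+L)^{-1}g\|_{H^1(X)}\le C\|g\|_{L_2(\nu)} .
\end{equation}
Let $\|g\|_{L_2(\nu)}=1$, and write $g=R\varphi+g'$ with $\varphi\in W$ and $g'$ orthogonal to $RW$ in $L_2(\nu)$. Since $QR\approx I$, the map $R:W\to L_2(\nu)$ is an isometry up to a negligible error. So $\|\varphi\|_2\le2$, and \eqref{eq:low} bounds the contribution of $R\varphi$.

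Let $u_k$ be orthonormal eigenvectors of $L$ in $L_2(\nu)$, and let $k_*:=\lfloor c\omega^\varrho\rfloor$ be the last index in \eqref{eq:spectrum}. For $k\le k_*$, Theorem~\ref{thm:spectrum} gives $u_k/\|u_k\|_\infty\approx R\varphi'$ with $\varphi'\in W$. Then $\|\varphi'\|_\infty\ge1/2$, so $\|R\varphi'\|_{L_2(\nu)}\ge\omega^{-C}$. It follows that $\|u_k\|_\infty$ is tempered and that $\langle g',u_k\rangle_{L_2(\nu)}$ is negligible. For $k>k_*$ we have $\widehat\lambda_k\ge\lambda_{k_*}-\varepsilon\ge c\omega^2$. Therefore $\|(\kappa I+L)^{-1}g'\|_{L_2(\nu)}\le C\omega^{-2}$, and \eqref{eq:extension} completes the proof of \eqref{eq:stable}.

\emph{High frequencies.} Let $\|f\|_{B^\alpha_{2,\infty}(X)}\le1$ and $f_j:=P_j(f-\Pi f)$. Then $f_j=0$ unless $2^j\ge c\omega$. Cover $X$ with bounded overlap by balls of radius $2^{-j}$. By \eqref{eq:regular}, each of them has $\nu$-mass at most $C\omega^{-\varrho}$. The Sobolev embedding on these balls, with an integer $m>\varrho/2$, gives
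\[
 \|f_j\|_{L_2(\nu)}^2\le C\omega^{-\varrho}2^{j\varrho}\sum_{i=0}^m2^{-2ij}\|f_j\|_{H^i(X)}^2\le C\omega^{-\varrho}2^{j(\varrho-2\alpha)} .
\]
Since $\alpha>\varrho/2$, summing the norms gives $\|f-\Pi f\|_{L_2(\nu)}\le C\omega^{-\alpha}$. Also $\|G(f-\Pi f)\|_{H^1(X)}\le C\omega^{-\alpha}$. Applying \eqref{eq:low} to $\Pi f$ and \eqref{eq:stable} to $R(f-\Pi f)$ proves \eqref{eq:pde}.

\emph{Lower bound.} This is the classical bump function argument for sampling; see \cite{NT}. Choose $2n$ disjoint balls of radius $r\asymp n^{-1/\varrho}$. At least $n$ of them contain no sample point. Let $f$ be a sum of rescaled nonnegative bumps of height one in these balls. Then $\int_Xf\,dV\ge c$ and $\|f\|_{H^m(X)}\le C_mr^{-m}$ for all $m\ge0$, so $\|f\|_{B^\alpha_{2,\infty}(X)}\le Cr^{-\alpha}$. The sources $\pm cr^\alpha f$ lie in the unit ball and give the same data. Since $\int_XGf\,dV=\kappa^{-1}\int_Xf\,dV$, their solutions are at distance at least $cr^\alpha$ in $H^1(X)$.
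\end{proof}

\end{document}
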